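# Online Learning with Unbounded Losses: a Perturbed Leader That Is Asymptotically Minimax for Every Sequence of Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $N$ experts whose one-step losses are arbitrary real numbers. The benchmark is the minimax regret of a learner who is told in advance the length of the game and the range of the losses at every step. We construct a perturbed leader algorithm that knows only $N$. In every game and at every step, its regret is at most $1+O(1/\sqrt{\ln N})$ times this benchmark, with no additive term and no condition on the fluctuations of the game. We prove that no algorithm can improve the order $1/\sqrt{\ln N}$. If each range is announced just before its step, the factor drops to $1+O(\ln\ln N/\ln N)$.

## 1 Introduction

The classical algorithms for prediction with expert advice are exponential weighting [14, 19] and following the perturbed leader, or FPL [10, 12]. For losses in $[0,1]$ and a known horizon $T$, exponential weighting has regret at most $\sqrt{(T/2)\ln N}$. The constant is optimal when first $T$ and then $N$ tend to infinity [5]. This paper gives a counterpart of that sharp result for losses that cannot be bounded in advance.

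At step $t$, Learner chooses at random an expert $I_t\in\{1,\dots,N\}$, where $N\ge2$. Then the losses $s^i_t\in\mathbb R$ are revealed, and Learner suffers $s_t^{I_t}$. A subscript $1{:}T$ denotes a sum over the first $T$ steps. The regret is
$$R_T=\sum_{t=1}^T\sum_{i=1}^N P\{I_t=i\}\,s^i_t-\min_i s^i_{1:T},$$
where the probabilities are those assigned by Learner given the past losses. For oblivious experts this is the expected regret. Our upper bounds on $R_T$ hold for each sequence of losses, so they also apply to non-oblivious experts.

V'yugin [20] introduced the *volume* $v_t=\sum_{j\le t}\Delta v_j$ of a game, where $\Delta v_t=\max_i|s^i_t|$, and its *scaled fluctuation* $\operatorname{fluc}(t)=\Delta v_t/v_t$. As in his proof, we take $v_0=0$. His main theorem assumes that Learner knows a non-increasing function $\gamma$ with $\operatorname{fluc}(t)\le\gamma(t)$. For each $\epsilon>0$ it gives an FPL algorithm with
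$$R_T\le 2\sqrt{(6+\epsilon)(1+\ln N)}\sum_{t=1}^T\gamma(t)^{1/2}\Delta v_t. \tag{1}$$
For nonnegative losses, $6$ is replaced by $2$.

Stronger bounds use the *ranges* $r_t=\max_i s^i_t-\min_i s^i_t\le2\Delta v_t$. Refining a method of Cesa-Bianchi, Mansour and Stoltz [6], the AdaHedge algorithm of de Rooij, van Erven, Grünwald and Koolen [9] achieves
$$R_T\le\Big(\ln N\sum_{t\le T} r_t^2\Big)^{1/2}+\Big(\tfrac43\ln N+2\Big)\max_{t\le T}r_t \tag{2}$$
without prior information. Orabona and Pál [15] extended bounds of this type to online linear optimization. Shibukawa and Ito [17] found the minimax rate under moment conditions on the losses. All these guarantees lose at least a constant factor.

The sharp constant was long open even for losses in $[0,1]$ and an unknown horizon [11]. For that case, Cai et al. recently obtained regret $(1+O(\sqrt{\ln\ln N/\ln N}))\sqrt{(T/2)\ln N}$. We quote their result from [4, Remark 2.12].

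We seek the best bound for each sequence of ranges separately. Let $V_N(r)$ be the minimax regret over games with ranges at most $r=(r_1,\dots,r_T)$, when Learner knows $r$ beforehand. Put
$$\Lambda_T=\inf_{\theta>0}\ \theta\Big(\ln N+\sum_{t=1}^T\kappa(r_t/\theta)\Big),\qquad 
\kappa(x)=\ln\frac{e^x-1}{x}+\frac{x}{e^x-1}-1, \tag{3}$$
with $\kappa(0)=0$. Proposition 1 of Section 2 shows that $V_N(r)=(1-O(\ln\ln N/\ln N))\Lambda_T$, uniformly in $T$ and $r$.

Our main result is Theorem 1 of Section 3. It gives an FPL algorithm that knows only $N$ and satisfies
$$R_T\le\Big(1+\frac4{\sqrt{\ln N}}\Big)\Lambda_T$$
in every game and for all $T$. Hence no bound in terms of the ranges, or of the volumes, can be better by more than a factor $1+O(1/\sqrt{\ln N})$, even for a single sequence. Since $\Lambda_T\le(\frac12\ln N\sum_t r_t^2)^{1/2}$, the theorem removes the last term of (2) and, as $N\to\infty$, divides the first by $\sqrt2$. It also implies the bound of Cai et al.

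Theorem 2 of Section 4 shows that the order $1/\sqrt{\ln N}$ is unavoidable. Proposition 2 shows that this cost comes from not knowing the range of the very next step. The improvements in constants concern large pools of experts. For small $N$, or on easy data, the known bounds can be better than ours.

We use several known devices:

- Gumbel perturbations reproduce exponential weights (see [1]).
- Learning rates are aggregated in [7, 13].
- Entropies weighted by scale appear in [2, 7], and shifted entropies in [3].
- The number $e^{\kappa(x)}$ is Specht's ratio [18] at $e^x$.

The new step is to split the gain of each learning rate into two parts. One part costs almost nothing under an entropic regularizer. The other is smooth in the learning rate and is controlled by a second, quadratic regularizer.

## 2 Games with given ranges of one-step losses

Throughout, $L=\ln N$, and all constants in $O(\cdot)$ are absolute. A step with $r_t=0$ changes neither the regret nor the differences between experts. Our algorithms ignore such steps, so in their analysis we assume $r_t>0$.

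For $x>0$ define
$$p(x)=\frac1x-\frac1{e^x-1},\qquad q(x)=\frac{p(x)e^x}{1-p(x)+p(x)e^x},\qquad D(x)=\mathrm{KL}\big(q(x)\,\|\,p(x)\big),$$
where $\mathrm{KL}$ is the relative entropy of two Bernoulli distributions.

**Lemma 1.** *For $x>0$, with $p=p(x)$ and $q=q(x)$, the following hold.*

*(a) $e^{\kappa(x)+xp}=1-p+pe^x=(e^x-1)/x$. Also, $\kappa'(x)=q-p>0$ and $D(x)=x\kappa'(x)-\kappa(x)$.*

*(b) $0<\kappa(x)\le\min\{x,x^2/8\}$, and $\kappa(x)\ge x/2$ for $x\ge 2e$. The ratio $\kappa(x)/x^2$ is non-increasing.*

*(c) $D$ increases strictly and continuously from $0$ to $\infty$, and $\ln x-1\le D(x)\le\kappa(x)$.*

*(d) $x^2q(1-q)\le2D(x)$ and $1-q\le x/(e^x-1)$.*

*(e) $p(0+)=\frac12$, $\ 0<p\le 1/x$, $\ 0<-x^2p'(x)\le1$, and $x(\frac12-p)\le\frac23\kappa(x)$.*

The proof is in the Appendix.

Put $k_t(\theta)=\theta\kappa(r_t/\theta)$. For $l>0$ let
$$\Lambda_T(l)=\inf_{\theta>0}\{l\theta+k_{1:T}(\theta)\},$$
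so that $\Lambda_T=\Lambda_T(L)$. This quantity is non-decreasing in each $r_t$. Since $k_t'(\theta)=-D(r_t/\theta)$, the infimum is attained at a unique $\theta$. This minimizer satisfies
$$\sum_{t=1}^TD(r_t/\theta)=l,\qquad \theta\le\frac{\Lambda_T(l)}{2l}, \tag{4}$$
where the inequality follows from $D\le\kappa$.

By Lemma 1(b), $k_t(\theta/a)\le a\,k_t(\theta)$ for $a\ge1$. Taking $a=\sqrt{L/l}$ gives
$$\Lambda_T(l)\ge\sqrt{l/L}\;\Lambda_T\qquad(0<l\le L). \tag{5}$$
The same part of the lemma gives, for every set $B$ of steps,
$$\Lambda_T\le\sum_{t\in B}r_t+\Big(\frac L2\sum_{t\notin B}r_t^2\Big)^{1/2}. \tag{6}$$

It is convenient to use the gains $g^i_t=\max_js^j_t-s^i_t\in[0,r_t]$. We call the inverse $\theta$ of a learning rate a *temperature*. Let $\xi^1,\dots,\xi^N$ be independent with the Gumbel distribution function $\exp(-e^{-z})$. The perturbed leader $\operatorname{argmin}_i\{s^i_{1:t-1}-\theta\xi^i\}$ equals $i$ with probability $P^\theta_t(i)$ proportional to $\exp(g^i_{1:t-1}/\theta)$. Define
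$$m_t(\theta)=\sum_iP^\theta_t(i)g^i_t,\qquad 
y_t(\theta)=\theta\ln\sum_iP^\theta_t(i)e^{g^i_t/\theta}-k_t(\theta),\qquad 
c_t(\theta)=r_t\,p(r_t/\theta).$$
The logarithmic terms telescope to $\theta\ln\big(\frac1N\sum_ie^{g^i_{1:T}/\theta}\big)$. Therefore
$$\max_ig^i_{1:T}\le y_{1:T}(\theta)+L\theta+k_{1:T}(\theta). \tag{7}$$

**Lemma 2.** *For every $\theta>0$, omitting the argument $\theta$,*
$$m_t-k_t\le y_t\le m_t,\qquad \theta\big(e^{(y_t-c_t)/\theta}-1\big)\le m_t-c_t.$$
*Moreover, $0\le c_t(\theta)\le\theta$, $\ 0\le c_t'(\theta)\le1$, and $\int_\theta^\infty c_t'(z)^2dz\le\frac23k_t(\theta)$.*

*Proof.* Jensen's inequality gives $m_t-k_t\le y_t$. Let $x=r_t/\theta$. By convexity, $\sum_iP^\theta_t(i)e^{g^i_t/\theta}\le1+(e^x-1)m_t/r_t$. Dividing by $e^{(k_t+c_t)/\theta}=(e^x-1)/x$, we get
$$e^{(y_t-c_t)/\theta}\le\frac{x}{e^x-1}+\frac{m_t}\theta=1+\frac{m_t-c_t}{\theta}.$$
Since $1+z\le e^z$, this also gives $y_t\le m_t$.

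We have $c_t(\theta)=\theta xp(x)$ and $c_t'(\theta)=-x^2p'(x)$, so Lemma 1(e) gives the bounds on $c_t$ and $c_t'$. Finally,
$$\int_\theta^\infty c_t'(z)^2dz\le\int_\theta^\infty c_t'(z)\,dz=\theta x\big(\tfrac12-p(x)\big)\le\tfrac23k_t(\theta).\qquad\triangle$$

Both (7) and Lemma 2 remain true when $r_t$ is only an upper bound for the range.

**Proposition 1.** *For all $N$, $T$ and $r$ we have $V_N(r)\le\Lambda_T$. There is an absolute constant $C$ such that, for all sufficiently large $N$ and all $T$ and $r$,*
$$V_N(r)\ge\Big(1-C\frac{\ln L}{L}\Big)\Lambda_T .$$
*The lower bound holds already for oblivious experts with $\Delta v_t=r_t/2$ for all $t$.*

*Proof.* For the upper bound, use the minimizing temperature of (3) at every step, and combine (7) with $y_t\le m_t$.

For the lower bound we need the following fact. If $S^1,\dots,S^M$ are i.i.d. with mean zero, $z\ge0$ and $P\{S^1\ge z\}\ge\pi$, then
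$$E\max_iS^i\ge z\big(1-e^{-(M-1)\pi}\big). \tag{8}$$
To see this, select the first of $S^1,\dots,S^{M-1}$ that is at least $z$, and select $S^M$ if there is none.

Put $b=2\ln L$ and $l=L-21b$. Let $\theta$ solve (4), and write $x_t=r_t/\theta$, $p_t=p(x_t)$, $q_t=q(x_t)$. Let $s^i_t=r_t(\frac12-X^i_t)$, where the $X^i_t$ are independent Bernoulli variables with means $p_t$. The average regret of every algorithm is $E\max_iS^i$, where $S^i=\sum_tr_t(X^i_t-p_t)$.

Fix one expert and omit its index. Let $\tilde P$ make the $X_t$ independent with means $q_t$, and let $Z=\ln(d\tilde P/dP)$. By Lemma 1(a) and (4),
$$Z-l=\sum_tx_t(X_t-q_t),\qquad S=\Lambda_T(l)+\theta(Z-l).$$
By Lemma 1(d), the variance $\tau^2$ of $Z$ under $\tilde P$ is at most $2L$.

For large $N$, each step with $x_t>b$ has $D(x_t)\ge1$, so there are at most $L$ such steps. Hence the third absolute moments of the terms $x_t(X_t-q_t)$ sum to at most
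$$\sum_tx_t^3q_t(1-q_t)\le b\tau^2+L\sup_{x>b}\frac{x^4}{e^x-1}\le b\tau^2+1 .$$

Let $A=\{|Z-l|\le20b\}$. If $\tau\le10b$, Chebyshev's inequality gives $\tilde P(A)\ge3/4$. If $\tau>10b$, the Berry–Esseen inequality for independent summands (which holds with constant $1$) shows that the distribution function of $(Z-l)/\tau$ is within $2b/\tau$ of the standard normal one. The normal density exceeds $0.24$ on $[-1,1]$, so
$$\tilde P(A)\ge\tilde P\{|Z-l|\le 10b\}\ge(4.8-4)\,b/\tau .$$
In both cases $\tilde P(A)\ge1/L$ for large $N$. Consequently $P(A)\ge e^{-l-20b}/L=L/N$.

On $A$, inequalities (4) and (5) give $S\ge(1-10b/l)\sqrt{l/L}\,\Lambda_T$. Apply (8) with $M=N$ and $\pi=L/N$. $\triangle$

Simpler expressions cannot replace $\Lambda_T$ in this proposition. For $n$ unit ranges and one range $\sqrt{nL/2}$, inequality (6) gives $\Lambda_T\le\sqrt{2nL}$, while $(\frac L2\sum_tr_t^2)^{1/2}\ge L\sqrt n/2$. Even (6) can lose a constant factor. For $T=\lceil L/2\rceil$ unit ranges, its right side is at least $L/2$ for every $B$, while $\theta=1/8$ in (3) gives $\Lambda_T<0.87\,T$.

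## 3 The perturbed leader algorithm with a random learning rate

Our algorithm draws its temperature at random from a grid. Put
$$\sigma=\sqrt L,\qquad\delta=\frac1{8\sigma},\qquad\mu=\frac1{100L^2},\qquad\Gamma=\{0\}\cup\{e^{j\delta}:j\in\mathbb Z\}. \tag{9}$$
Let $\theta_t$ be the minimizer in the definition of $\Lambda_t$, and let $\theta_0=\Lambda_0=0$. By (4), the sequence $\theta_t$ increases. Let $\hat\theta_t$ be the least point of $\Gamma$ that is at least $\theta_t$.

Let $W_t$ be the set of finitely supported probability distributions on $\Gamma\cap[\theta_t,\infty)$. Thus $W_t\subset W_{t-1}$. Write $\langle w,f\rangle=\sum_\theta w(\theta)f(\theta)$ and $\bar w(z)=\sum_{\theta>z}w(\theta)$. We use two convex regularizers,
$$Q(w)=\frac\sigma2\int_0^\infty\bar w(z)^2dz,\qquad H(w)=\sum_\theta\theta\,h(w(\theta)),$$
where
$$h(z)=(z+\mu)\ln(1+z/\mu)-(1-\mu)z.$$
Note that $h(0)=0$ and $h'(z)=\ln(1+z/\mu)+\mu\ge\mu$. For $w\in W_t$ define
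$$F_t(w)=\langle w,y_{1:t}\rangle-Q(w)-H(w).$$

The maximum of $F_0=-Q-H$ is $0$, attained at the unit mass at $0$. The maximum of $F_t$ is also attained for $t\ge1$. Indeed, $|y_{1:t}|\le r_{1:t}$. Hence moving the whole mass $z$ of a point $\theta>\hat\theta_t$ to $\hat\theta_t$ increases $F_t$ by at least $z(\mu\theta-\hat\theta_th'(1)-2r_{1:t})$. This is positive for all but finitely many $\theta\in\Gamma\cap[\theta_t,\infty)$. So it suffices to maximize a continuous, strictly concave function on an explicit finite-dimensional simplex.

**Algorithm RT (random temperature).**

FOR $t=1,2,\dots$

1. Let $w_t$ maximize $F_{t-1}$ over $W_{t-1}$.
2. Draw $\theta$ from $w_t$, and draw fresh independent Gumbel variables $\xi^1,\dots,\xi^N$.
3. Follow the expert $I_t=\operatorname{argmin}_i\{s^i_{1:t-1}-\theta\xi^i\}$, breaking ties uniformly.
4. Observe the losses, and compute $r_t$ and $\theta_t$.

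ENDFOR

Temperature $0$ is used only at the first step, where the choice of an expert is uniform. Accordingly, set $m_1(0)=\frac1N\sum_ig^i_1$ and $c_1(0)=0$. The expected gain of the algorithm at step $t$ is then $\langle w_t,m_t\rangle$.

**Theorem 1.** *For every $N\ge2$, every sequence of real losses and every $T$, the algorithm RT satisfies*
$$R_T\le\Big(1+\frac4{\sqrt{\ln N}}\Big)\Lambda_T .$$

*Proof.* For $w\in W_{t-1}$ and $u\in W_t$, the Bregman divergences of the regularizers are
$$B_Q(u,w)=\frac\sigma2\int_0^\infty(\bar u-\bar w)^2dz,\qquad 
B_H(u,w)=\sum_\theta\theta\,\phi\big(u(\theta)+\mu,\ w(\theta)+\mu\big),$$
where $\phi(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta$. We split $y_t$ into $c_t$ and $y_t-c_t$, and treat each part with one divergence. The next two lemmas hold for arbitrary $\sigma,\delta,\mu>0$.

**Lemma 3.** *For $w\in W_{t-1}$ and $u\in W_t$,*
$$\langle u-w,c_t\rangle-B_Q(u,w)\le\frac{\theta_t-\theta_{t-1}}{2\sigma}+\frac{k_t(\theta_t)}{3\sigma}.$$

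*Proof.* We have $\langle u-w,c_t\rangle=\int_0^\infty(\bar u-\bar w)c_t'\,dz$, and $\bar u=\bar w=1$ on $[0,\theta_{t-1})$. Completing the square bounds the left side by $\frac1{2\sigma}\int_{\theta_{t-1}}^\infty c_t'(z)^2dz$. Split this integral at $\theta_t$ and apply Lemma 2. $\triangle$

**Lemma 4.** *Let $\nu=\mu\ln(1+1/\mu)$. For $w\in W_{t-1}$ and $u\in W_t$,*
$$\langle u,y_t-c_t\rangle-\langle w,m_t-c_t\rangle-B_H(u,w)\le\mu\Big(1+\frac{1+L}\delta\Big)k_t(\theta_t)+\nu\sum_{\theta\in\Gamma\cap[\theta_{t-1},\theta_t)}\theta .$$

*Proof.* We bound the contribution of each $\theta\in\Gamma$, omitting the argument $\theta$. Points below $\theta_{t-1}$ contribute nothing.

If $\theta_{t-1}\le\theta<\theta_t$, then $u=0$. Since $c_t-m_t\le\theta$, the contribution is
$$w(c_t-m_t)-\theta\big(w-\mu\ln(1+w/\mu)\big)\le\nu\theta .$$

Let $\theta\ge\theta_t$. Maximizing over $\alpha>0$ shows that $\alpha a-\phi(\alpha,\beta)\le\beta(e^a-1)$ for all real $a$. Take $a=(y_t-c_t)/\theta$. By Lemma 2,
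$$(u+\mu)(y_t-c_t)-\theta\phi(u+\mu,w+\mu)\le(w+\mu)(m_t-c_t).$$
So the contribution of $\theta$ is at most $\mu(m_t-y_t)\le\mu k_t(\theta)$.

It remains to sum $k_t(\theta)$ over the grid points $\theta\ge\theta_t$. Let $x=r_t/\theta_t$. By (4), $D(x)\le L$, and hence $x\le eN$ by Lemma 1(c). By Lemma 1(b),
$$\frac{x^2}{8\kappa(x)}\le\frac{(eN)^2}{8\kappa(eN)}\le\frac{eN}4\le N .$$
The function $k_t$ decreases, and $k_t(\theta)\le r_t^2/(8\theta)$. Therefore
$$k_t(e^z\theta_t)\le k_t(\theta_t)\min\{1,e^{L-z}\}\qquad(z\ge0).$$
Comparison with an integral gives $\sum_{j\ge0}\min\{1,e^{L-j\delta}\}\le1+(1+L)/\delta$. $\triangle$

We return to the theorem. Let $\Phi_t=F_t(w_{t+1})$, so that $\Phi_0=0$. Fix $t$ and write $w=w_t$, $u=w_{t+1}$. The distribution $w$ maximizes $F_{t-1}$ over the convex set $W_{t-1}$, which contains $u$. The first-order optimality condition gives
$$F_{t-1}(u)\le\Phi_{t-1}-B_Q(u,w)-B_H(u,w).$$
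Hence
$$\Phi_t-\Phi_{t-1}-\langle w,m_t\rangle\le\langle u,y_t\rangle-\langle w,m_t\rangle-B_Q(u,w)-B_H(u,w). \tag{10}$$
The right side of (10) is the sum of the left sides in Lemmas 3 and 4.

To sum over $t$, we use two estimates. The first is the "be the leader" argument of [12]:
$$\Lambda_t=L\theta_t+k_{1:t-1}(\theta_t)+k_t(\theta_t)\ge\Lambda_{t-1}+k_t(\theta_t),$$
so that $\sum_{t\le T}k_t(\theta_t)\le\Lambda_T$. The second is that the grid points below $\theta_T$ sum to at most $\theta_T/(1-e^{-\delta})\le\theta_Te^\delta/\delta$. Thus
$$\Phi_T-\sum_{t=1}^T\langle w_t,m_t\rangle\le\frac{\theta_T}{2\sigma}+\frac{\Lambda_T}{3\sigma}+\mu\Big(1+\frac{1+L}\delta\Big)\Lambda_T+\frac{\nu e^\delta\theta_T}\delta . \tag{11}$$

The unit mass at $\hat\theta_T\in[\theta_T,e^\delta\theta_T]$ belongs to $W_T$. Therefore
$$y_{1:T}(\hat\theta_T)\le\Phi_T+e^\delta\theta_T\big(\sigma/2+h(1)\big).$$
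Since $k_{1:T}$ decreases, we also have $L\hat\theta_T+k_{1:T}(\hat\theta_T)\le\Lambda_T+\delta e^\delta L\theta_T$. Insert these bounds into (7), and use (11) and $\theta_T\le\Lambda_T/(2L)$. We obtain $R_T\le(1+\varepsilon_Q+\varepsilon_H)\Lambda_T$, where
$$\varepsilon_Q=\frac{e^\delta\sigma}{4L}+\frac1{4L\sigma}+\frac1{3\sigma},\qquad
\varepsilon_H=\frac{\delta e^\delta}2+\mu\Big(1+\frac{1+L}\delta\Big)+\frac{e^\delta}{2L}\Big(h(1)+\frac\nu\delta\Big). \tag{12}$$

Now substitute (9). Since $L\ge\ln2$, we have $e^\delta<1.163$, $\mu<0.021$ and $\nu<0.082$. Also,
$$h(1)\le\ln(1/\mu)+2\mu+\nu-1\le4+4\ln\sigma\le4\sigma.$$
Consequently
$$\sigma\varepsilon_Q=\frac{e^\delta}4+\frac1{4L}+\frac13<0.291+0.361+0.334<1,$$
$$\sigma\varepsilon_H\le\frac{e^\delta}{16}+\frac{\sigma^{-3}+8+8/L}{100}+2e^\delta+4\nu e^\delta<0.073+0.213+2.326+0.382<3 .$$
The theorem is proved. $\triangle$

In terms of the volume, Theorem 1 has the following consequences.

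**Corollary 1.** *The algorithm RT has these properties.*

*(i) For every non-increasing $\gamma$ such that $\operatorname{fluc}(t)\le\gamma(t)$ for all $t$,*
$$R_T\le\sqrt2\big(\sqrt{\ln N}+4\big)\Big(\sum_{t\le T}(\Delta v_t)^2\Big)^{1/2}\le\sqrt2\big(\sqrt{\ln N}+4\big)\sum_{t\le T}\gamma(t)^{1/2}\Delta v_t .$$
*For nonnegative losses both bounds are halved.*

*(ii) If $v_t\to\infty$ and $\operatorname{fluc}(t)\to0$, then $\limsup_T R_T/v_T\le0$.*

*(iii) If the experts are oblivious, $v_t\to\infty$ and $\operatorname{fluc}(t)\ln\ln v_t\to0$, then almost surely*
$$\limsup_{T\to\infty}\frac1{v_T}\Big(\sum_{t\le T}s_t^{I_t}-\min_is^i_{1:T}\Big)\le0 .$$

*Proof.* (i) Use (6) with $B=\emptyset$ and $r_t\le2\Delta v_t$. For nonnegative losses, $r_t\le\Delta v_t$. The second inequality follows from
$$\sum_t(\Delta v_t)^2\le\sum_t\gamma(t)\Delta v_t\sum_{j\le t}\Delta v_j\le\Big(\sum_t\gamma(t)^{1/2}\Delta v_t\Big)^2 .$$

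(ii) Here $\sum_{t\le T}(\Delta v_t)^2\le v_T\max_{t\le T}\Delta v_t=o(v_T^2)$.

(iii) Let $T_j$ be the last step with $v_t\le2^j$. Then $\max_{t\le T_j}\Delta v_t=o(2^j/\ln j)$, so $\sum_{t\le T_j}(\Delta v_t)^2=o(4^j/\ln j)$. Fix $\epsilon>0$. For large $j$, the maximal form of Hoeffding's inequality gives
$$P\Big\{\max_{T\le T_j}\sum_{t\le T}\big(s_t^{I_t}-Es_t^{I_t}\big)\ge\epsilon2^j\Big\}\le j^{-2}.$$
Since $v_T>2^{j-1}$ for $T>T_{j-1}$, the Borel–Cantelli lemma and (ii) finish the proof. $\triangle$

The coefficient in (i) is smaller than that of [20] for all $N\ge4$, and for nonnegative losses for all $N\ge2$. The ratios tend to $2\sqrt3$ and $4$, respectively. Parts (ii) and (iii) weaken the consistency conditions of [20]. They can also be derived from (2), and we include them only for comparison.

We next consider games in which Learner is told an upper bound $r_t$ for the range just before step $t$. The function $c_t$ is then known in advance. It can serve as a hint in the sense of [16], and the regularizer $Q$ is no longer needed.

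**Proposition 2.** *If each $r_t$ is announced just before step $t$, then there is an algorithm such that, as $N\to\infty$, uniformly over all games and all $T$,*
$$R_T\le\Big(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big)V_N(r).$$

*Proof.* Take $\delta=1/(1+L)$ and $\mu=\delta^3$. Redefine $F_t(w)=\langle w,y_{1:t}\rangle-H(w)$ and $\Phi_t=\max_{W_t}F_t$. At step $t$, draw the temperature from the maximizer $w$ of $F_{t-1}+\langle\cdot,c_t\rangle$ over $W_t$. It exists by the argument given earlier, since $0\le c_t\le r_t$.

Let $u$ maximize $F_t$ over $W_t$. The optimality of $w$ gives
$$\Phi_t=F_{t-1}(u)+\langle u,y_t\rangle\le F_{t-1}(w)+\langle w,c_t\rangle-B_H(u,w)+\langle u,y_t-c_t\rangle .$$
Since $F_{t-1}(w)\le\Phi_{t-1}$, the quantity $\Phi_t-\Phi_{t-1}-\langle w,m_t\rangle$ is at most the left side in Lemma 4. The summation leading to (12) now gives $R_T\le(1+\varepsilon_H)\Lambda_T$. For the present parameters, $\varepsilon_H=O(\ln L/L)$. Apply Proposition 1. $\triangle$

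## 4 A hard example: large losses at unexpected times

In this section we show that no algorithm can match Proposition 2 without the announcements. We use two groups of experts. The first is hardest for a short game and the second for a long one. At a large step the second group does better on average, and many very small steps compensate the first group. Because the large steps come at random times, one group gains a random advantage. The length of the game is then chosen to suit that group.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $N$ and every algorithm, there is a finite game with oblivious experts in which*
$$R_T>\Big(1+\frac c{\sqrt{\ln N}}\Big)\Lambda_T\ge\Big(1+\frac c{\sqrt{\ln N}}\Big)V_N(r).$$

*Proof.* The second inequality is part of Proposition 1. For the first, put $n=\lceil L\rceil$, $n_1=n$, $n_2=2n$ and $l=L-2\ln L$. For $a=1,2$, define $x_a$ by $n_aD(x_a)=l$, and write $p_a=p(x_a)$, $q_a=q(x_a)$.

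As $N\to\infty$, we have $x_1\to D^{-1}(1)$ and $x_2\to D^{-1}(1/2)$. Since $p$ is strictly decreasing, $\beta=p_2-p_1$ tends to a constant $\beta_\infty>0$.

For $n_a$ unit ranges, the expression minimized in (3) takes at $\theta=1/x_a$ the value
$$\lambda_a=\frac{L+n_a\kappa(x_a)}{x_a}=n_a(q_a-p_a)+\frac{2\ln L}{x_a},$$
by Lemma 1(a). In particular, $\lambda_a\le3L$ for large $N$.

Let $M_a$ be the expected maximum of $\lfloor N/2\rfloor$ independent copies of $\mathrm{Bin}(n_a,p_a)-n_ap_a$. For large $N$, the integer $j=\lfloor n_aq_a\rfloor$ satisfies $p_a<j/n_a\le q_a$. The standard bound for the probability of a type [8, Section 11.1] gives
$$P\{\mathrm{Bin}(n_a,p_a)=j\}\ge\frac{e^{-n_a\mathrm{KL}(j/n_a\|p_a)}}{n_a+1}\ge\frac{e^{-l}}{n_a+1}\ge\frac{L}{3N}.$$
By (8),
$$M_a\ge(1-e^{-L/9})\big(n_a(q_a-p_a)-1\big)=\lambda_a-O(\ln L). \tag{13}$$

We now describe a random game in terms of payoffs, which are the negatives of the losses. Split the experts into groups 1 and 2, each of size at least $\lfloor N/2\rfloor$. In the first phase, each step is independently *large* with probability $1/(n+1)$ and *small* otherwise.

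- At a large step, each expert of group $a$ independently receives $1$ with probability $p_a$, and $0$ otherwise.
- At a small step, each expert of group 1 receives $\beta/n$, and each expert of group 2 receives $0$.

The phase ends with the $n$th large step. Let $J$ be its number of small steps. Put $Y=J/n$ and $A=\{Y\ge n\}$. On $A$ the game ends. Otherwise there are $n$ more steps, at which every expert independently receives $1$ with probability $p_2$, and $0$ otherwise.

The variable $J$ is a sum of $n$ independent geometric variables with mean $n$, so $EJ=n^2$. The length $T$ therefore has finite mean, and $R_T$ and $\Lambda_T$ are integrable.

At each step of the first phase, every expert has the same conditional mean payoff $p_2/(n+1)$. The phase has mean length $n(n+1)$. Hence the mean total payoff of any algorithm is
$$np_2+np_2P(A^c).$$

Now condition on the order of the large and small steps. On $A$, the best expert of group 1 has mean payoff at least
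$$np_1+M_1+\beta Y=np_2+M_1+\beta(Y-n).$$
On $A^c$, the best expert of group 2 has mean payoff at least $2np_2+M_2$. Consequently
$$ER_T\ge P(A)M_1+P(A^c)M_2+\beta E(Y-n)_+ . \tag{14}$$

The variable $Y-n$ is a sum of $n$ i.i.d. centered variables with variance $1+1/n$. Their fourth moments are bounded uniformly in $n$, because a geometric variable $G$ with mean $n$ satisfies $P\{G/n\ge z\}\le(1+1/n)^{-nz}\le2^{-z}$. By Lyapunov's central limit theorem, $P\{Y-n\ge\sqrt n\}>0.15$ for large $N$. Thus $E(Y-n)_+\ge0.15\sqrt L$.

To bound $\Lambda_T$, take $\theta=1/x_1$ on $A$ and $\theta=1/x_2$ on $A^c$. By Lemma 1(b), each small step contributes at most $x_1\beta^2/(8n^2)$. All other ranges are at most $1$. Therefore
$$E\Lambda_T\le P(A)\lambda_1+P(A^c)\lambda_2+O(1)\le4L. \tag{15}$$
Combining (13), (14) and (15), we get
$$E\Big[R_T-\Big(1+\frac c{\sqrt L}\Big)\Lambda_T\Big]\ge(0.15\beta-4c)\sqrt L-O(\ln L).$$
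For $c=\beta_\infty/30$ and large $N$, the right side is positive. Hence some finite realization of the game satisfies the required inequality. $\triangle$

## 5 Conclusion

Let $\rho_N$ be the infimum of the numbers $\rho$ for which one algorithm, knowing only $N$, guarantees $R_T\le\rho\,V_N(r_1,\dots,r_T)$ in all games and at all steps. Proposition 1 and Theorems 1 and 2 give
$$\rho_N=1+\Theta\Big(\frac1{\sqrt{\ln N}}\Big)\qquad(N\to\infty),$$
and a perturbed leader algorithm attains this order. If ranges are announced one step ahead, the corresponding ratio is $1+O(\ln\ln N/\ln N)$. For large $N$, losses that cannot be bounded in advance are therefore strictly harder than an unknown horizon.

We do not know whether $(\rho_N-1)\sqrt{\ln N}$ converges, and we have not determined $\rho_N$ for any fixed $N$. It would also be useful to extend Theorem 1 to countable pools, with $\ln N$ replaced by the complexity of the expert used for comparison.

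## Appendix. Proof of Lemma 1

Let
$$f(x)=\ln\frac{e^x-1}x=\ln\int_0^1e^{xz}dz.$$
This is the cumulant generating function of the uniform distribution on $[0,1]$. Hence $f''>0$, $f'(0+)=\frac12$ and $f'<1$. Differentiation gives $f'=1-p$, so $p$ is positive and decreases strictly from $\frac12$. Directly from the definition of $p$,
$$p\le\frac1x,\qquad -x^2p'(x)=1-\frac{x^2e^x}{(e^x-1)^2}\le1.$$
This proves (e), except for its last inequality.

The function $\psi(\alpha,x)=\ln(1-\alpha+\alpha e^x)-\alpha x$ is concave in $\alpha\in[0,1]$. Its derivative in $\alpha$ vanishes when $1-\alpha+\alpha e^x=e^{f(x)}$, that is, at $\alpha=p(x)$. Therefore
$$\kappa(x)=f(x)-xp(x)=\max_{0\le\alpha\le1}\psi(\alpha,x).$$
It follows that $\kappa'=\partial_x\psi(p,x)=q-p>0$ and $D=qx-f=x\kappa'-\kappa$. This proves (a).

Clearly $\psi\le x$, and Hoeffding's lemma gives $\psi\le x^2/8$. For $x\ge2e$, the choice $\alpha=1/x$ gives $\kappa(x)\ge x-1-\ln x\ge x/2$.

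Put $z_j=(x/(2\pi j))^2$. Euler's product for $\sinh$ and its logarithmic derivative give
$$x\big(\tfrac12-p\big)=\frac x2\coth\frac x2-1=\sum_{j\ge1}\frac{2z_j}{1+z_j},$$
$$\kappa(x)=\ln\frac{\sinh(x/2)}{x/2}+\frac x2\coth\frac x2-1=\sum_{j\ge1}\Big(\ln(1+z_j)+\frac{2z_j}{1+z_j}\Big).$$
Each term of the last sum is positive, and it is non-increasing after division by $x^2$. This completes (b). The inequality $\ln(1+z)\ge z/(1+z)$ completes (e).

Since $\kappa/x^2$ is non-increasing, $x\kappa'\le2\kappa$, so $0\le D\le\kappa$ and $D(0+)=0$. For fixed $x$, the function $\kappa(\cdot)-\psi(p(x),\cdot)$ has a minimum at $x$. Thus $\kappa''(x)\ge q(1-q)>0$, and $D'=x\kappa''>0$.

Differentiating $\kappa=f-xp$ gives $q=1-p-xp'\ge1-p$. Hence
$$D=qx-f\ge(x-1)-(x-\ln x)=\ln x-1,$$
which completes (c).

For (d), keep $p=p(x)$ fixed and let $q_z=pe^z/(1-p+pe^z)$ for $0\le z\le x$. Then $q_z\in[p,q]\subset[1-q,q]$, and $\frac{d}{dz}\mathrm{KL}(q_z\|p)=zq_z(1-q_z)$. Therefore
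$$D(x)=\int_0^xzq_z(1-q_z)\,dz\ge\tfrac12x^2q(1-q).$$
Finally, $1-q=(1-p)e^{-f(x)}\le x/(e^x-1)$. $\triangle$
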